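# A short covering proof of the hardness of offline multi-objective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximating a whole Pareto front is expensive when many objectives conflict. Teytaud proved that, on a family of Lipschitz fronts with $d\ge2$ objectives, comparison-based algorithms need $\Omega(1/\epsilon^{d-1})$ comparisons to reach Hausdorff precision $\epsilon$ with fixed positive probability. His proof rests on the metric entropy of Lipschitz functions. We derive the theorem from one elementary inequality and a covering of the cube. For algorithms that return visited points, as his do, the resulting bound holds (i) for each problem of the family, (ii) in every run, and (iii) whatever use is made of the fitness values. We also give short proofs of a worst-case bound for arbitrary outputs computed from finite-valued queries, and of the companion upper bound for random search. The latter assumes a density bounded from below and a thickness condition, which is missing from the original statement and cannot be dropped.

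## 1 Introduction

An offline algorithm for multi-objective optimization (MOO) visits individuals one after another, and proposes the region dominated by their fitness vectors as an approximation of the region below the Pareto front. Teytaud [8] showed that, with many conflicting objectives, comparison-based algorithms of this kind converge hardly faster than random search. For a fixed number $d\ge 2$ of objectives, a fixed confidence level and his family $\mathcal P$ of problems, the two sides of the comparison are as follows.

**Upper bound:** uniform random search reaches precision $\epsilon$ after $O(\epsilon^{-d}\log(1/\epsilon))$ evaluations.

**Lower bound:** a comparison-based algorithm needs $\Omega(\epsilon^{-(d-1)})$ comparisons to reach precision $\epsilon$.

The lower bound [8, Theorem 2] is the main theorem, and our purpose is to simplify its proof. On these problems, one visited point can approximately dominate only a patch of the front of width $O(\epsilon)$. The front has dimension $d-1$, so $\Omega(\epsilon^{-(d-1)})$ points are needed, and in the model of [8] each of them costs a comparison.

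Section 2 treats random search. Section 3, which is independent of Section 2, proves the main theorem. Section 4 puts the bounds together and reviews the assumptions. No proof relies on a cited result.

### State of the art

The proof in [8] has four ingredients:

1. a rewriting of the algorithm, showing that its output depends only on random seeds and comparison results;
2. the Kolmogorov–Tikhomirov estimate [4] for packing numbers of Lipschitz functions;
3. a transfer of that estimate from the uniform norm to the Hausdorff distance;
4. a count of answer sequences, averaged over a random problem, in the spirit of [10].

Our proof of the theorem needs none of them. Comparison-based bounds under additional assumptions on the fitness appear in [9].

Counting the points needed to represent a front is an established idea. Papadimitriou and Yannakakis [6] bound the size of approximate Pareto sets from above. Bringmann and Friedrich [2] find the order of the best approximation ratio of $n$ points for two objectives. Three recent works are closest to our argument:

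- Zhang [13] uses a packing of a particular front to show that any $n$ points have hypervolume regret $\Omega(n^{-1/(d-1)})$.
- Wegel et al. [12] obtain asymptotics for Pareto covering numbers of regular fronts.
- Tu, Zheng and Doerr [11, Lemmas 7 and 8] determine the smallest additive approximation of the discrete OneMinMax front, by projecting to a covering problem on a grid.

Our contribution is to observe that a count of this kind gives all of Teytaud's theorem, and to carry it out in a few lines, uniformly over his nonsmooth family.

The two complementary results use standard methods. Theorem 1 is the occupancy argument of support estimation (see e.g. [3, 5]). Theorem 3 is an explicit form of Teytaud's own argument, with perturbations on a grid as in [4] and [1].

### Notations and definitions

A problem is a map $\mathrm{fitness}:D\to[0,1]^d$, to be maximized. For $E\subset[0,1]^d$, the set dominated by $E$ is
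$$X(E)=\{x\in[0,1]^d:\ \exists y\in E,\ \forall i,\ x_i\le y_i\}.$$
The target is $X=X(\mathrm{fitness}(D))$. We write $\|\cdot\|$ for the Euclidean norm, $\mu$ for Lebesgue measure, and
$$d_H(A,B)=\max\Big(\sup_{x\in A}\inf_{y\in B}\|x-y\|,\ \sup_{y\in B}\inf_{x\in A}\|x-y\|\Big)$$
for the Hausdorff distance. The empty set is at infinite distance from $X$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $d$.

> **Algorithm 1 (offline MOO).** For $n=1,2,\dots$
> 1. Generate an individual $x_n\in D$ by any rule, possibly random and adaptive.
> 2. Select $P_n\subset\{x_1,\dots,x_n\}$ and propose $X_n=X(\mathrm{fitness}(P_n))$.

The comparison-based algorithms of [8, Algorithm 4] are instances of Algorithm 1 which learn about the fitness only through dominance tests, and which make at least one test per iteration. (Their iterations are numbered from $0$, which shifts $n$ by one.) Random search is the instance in which the $x_n$ are independent and identically distributed, and all are kept.

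## 2 Upper bound for random search

For $0<c\le1/3$, call $X$ *$c$-thick* if, for every $x\in X$ and $h\in(0,c]$, some $y\in X$ satisfies
$$y_i\ge\max(h,\ x_i-h)\quad\text{for all } i. \tag{1}$$
This holds if each point of $X$ lies below a point of $X$ whose coordinates are all at least $c$. It also holds for all problems in $\mathcal P$, as we check in Section 4.

**Theorem 1.** *Suppose that $X$ is $c$-thick and that, for some $q>0$, $\Pr(\mathrm{fitness}(x_1)\in E)\ge q\mu(E)$ for all Borel sets $E\subset X$. Let $n\ge3$ and $0<\delta<1$. With probability at least $1-\delta$, random search satisfies*
$$d_H(X_n,X)\le\frac{\sqrt d}{c}\,h,\qquad\text{where } h=\Big(\frac{\log(n/\delta)}{qn}\Big)^{1/d}.$$

**Remark.** Theorem 1 of [8] states no thickness condition, although its proof restricts attention to points with all coordinates at least $c$ (eq. 5 there). Some such condition is necessary. Take $d\ge2$, $D=[0,\frac14]^d\cup\{(\frac12,0,\dots,0)\}$, the identity as fitness, and uniform sampling of $[0,\frac14]^d$. The density assumption holds, yet $d_H(X_n,X)\ge\frac14$ for all $n$.

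**Proof.** The unit cube has diameter $\sqrt d$, so we may assume $h\le c$. Consider those cells $\prod_i(z_i-h,z_i]$, $z\in h\mathbb Z^d$, which are contained in $X$. They are disjoint and each has probability at least $qh^d\ge1/n$, so there are at most $n$ of them. Each is missed by all $n$ fitness vectors with probability at most $e^{-nqh^d}=\delta/n$. Hence all are hit with probability at least $1-\delta$. Assume that this happens.

Given $x\in X$, take $y$ as in (1) and round it down to $z\in h\mathbb Z^d$. The cell of $z$ lies in $X$, so it contains a sampled fitness vector $w$, and $w_i\ge y_i-2h\ge x_i-3h$ for all $i$. The coordinatewise minimum of $w$ and $x$ belongs to $X_n$ and is within $3\sqrt d\,h\le\sqrt d\,h/c$ of $x$. Since $X_n\subset X$, the bound follows. ∎

## 3 Lower bounds for offline MOO algorithms

We use exactly the family $\mathcal P$ of [8]. Let $d\ge2$, $a=1/(4d^2)$ and $U=[0,1]^{d-1}$. Let $F$ be the set of $a$-Lipschitz functions $f:U\to[0,a]$. For $f\in F$, put
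$$g_f(u)=\tfrac12+f(u)-2a\sum_i u_i,\qquad p_f=\{(u,t):\ u\in U,\ 0\le t\le g_f(u)\}.$$
The problem associated with $f$ has domain $[0,1]^d$, with $\mathrm{fitness}(x)=x$ on $p_f$ and $\mathrm{fitness}(x)=0$ elsewhere.

Since $4(d-1)\le d^2$, the function $g_f$ takes values in $[\frac38,1]$. Since $\|s\|\le\sum_i|s_i|$,
$$g_f(v)-g_f(u)\le a\sum_i\big(|s_i|-2s_i\big),\qquad\text{where } s=v-u. \tag{2}$$
In particular $g_f$ is non-increasing in each coordinate, so the target is $X=p_f$.

**Theorem 2 (main theorem).** *Let $\epsilon>0$. For each problem in $\mathcal P$ and every run of Algorithm 1,*
$$d_H(X_n,X)\le\epsilon\quad\Longrightarrow\quad n\ \ge\ |P_n|\ \ge\ (10d^2\epsilon)^{-(d-1)}.$$
*In particular, for any $\delta\in[0,1)$, a comparison-based algorithm as in [8, Algorithm 4] needs at least $(10d^2\epsilon)^{-(d-1)}$ comparisons to reach precision $\epsilon$ with probability $1-\delta$.*

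**Remark.** As $\log(1-\delta)\le0$, this implies the bound $\Omega(1/\epsilon^{d-1})+\log(1-\delta)/\log2$ of [8, Theorem 2].

**Proof.** Let $u\in U$. The point $(u,g_f(u))$ of $X$ is within $\epsilon$ of $X_n$. Hence some $(v,t)\in\mathrm{fitness}(P_n)\subset p_f$ satisfies
$$s_i:=v_i-u_i\ge-\epsilon\ \text{ for all } i,\qquad g_f(v)\ge t\ge g_f(u)-\epsilon .$$
The first condition gives $s_i\ge|s_i|-2\epsilon$. Substituting in (2),
$$-\epsilon\ \le\ g_f(v)-g_f(u)\ \le\ a\Big(4(d-1)\epsilon-\sum_i|s_i|\Big).$$
Therefore $\sum_i|s_i|\le4d^2\epsilon+4(d-1)\epsilon\le5d^2\epsilon$, and $u$ lies in the cube of side $10d^2\epsilon$ centered at $v$. There are at most $|P_n|$ such cubes, and they cover $U$. Comparing volumes gives $|P_n|\,(10d^2\epsilon)^{d-1}\ge1$.

The last assertion follows because every iteration includes a comparison. ∎

This completes the proof of Teytaud's theorem. His argument also applies outside the stated model, to procedures that may output any set, such as an interpolated surface. We recover that extension directly, so that nothing is lost by leaving out entropy estimates.

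**Theorem 3 (arbitrary outputs).** *Let $0<\epsilon\le1/(20d^2)$ and $\delta\in[0,1)$. Consider a procedure which asks at most $n$ adaptive questions, each with at most $k\ge2$ possible answers, and outputs a set $A\subset\mathbb R^d$. Its questions and output depend only on the answers received and on a random seed independent of the problem. If $\Pr(d_H(A,p_f)\le\epsilon)\ge1-\delta$ for all $f\in F$, then*
$$n\log_2k\ \ge\ (20d^2\epsilon)^{-(d-1)}+\log_2(1-\delta).$$

**Proof.** Let $h=20d^2\epsilon$ and $G=U\cap h\mathbb Z^{d-1}$, so that $|G|\ge h^{-(d-1)}$. For $S\subset G$, define
$$f_S(u)=a\min\big(h,\operatorname{dist}(u,S)\big),\qquad \operatorname{dist}(u,\emptyset)=\infty .$$
Then $f_S\in F$, with $f_S=0$ on $S$ and $f_S=5\epsilon$ on $G\setminus S$.

Suppose that one set is within $\epsilon$ of both $p_f$ and $p_{f'}$. Then each point $(u,g_f(u))$ is within $2\epsilon$ of some $(v,t)\in p_{f'}$. The Lipschitz constant of $g_{f'}$ is at most $a+2a\sqrt{d-1}\le1$, so
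$$g_f(u)\le g_{f'}(v)+2\epsilon\le g_{f'}(u)+4\epsilon .$$
By symmetry, $|f-f'|\le4\epsilon$ everywhere. Thus any output succeeds for at most one of the functions $f_S$.

For a fixed seed there are at most $k^n$ outputs, hence at most $k^n$ sets $S$ for which the procedure succeeds. Taking the expectation over the seed gives $(1-\delta)2^{|G|}\le k^n$. ∎

## 4 Discussion and conclusion

**Comparison with random search.** Every $p_f$ is $\frac13$-thick. Indeed, given $(u,t)\in p_f$ and $0<h\le\frac13$, put $v_i=\max(u_i,h)$. Then $g_f(v)\ge\frac38\ge h$, and (2) with $u$ and $v$ exchanged gives
$$g_f(v)\ge g_f(u)-3a(d-1)h\ge t-h.$$
So $y=(v,g_f(v))$ satisfies (1), and Theorem 1 applies to uniform sampling with $q=1$.

For fixed $d$ and $\delta$, random search therefore needs $N_R=O(\epsilon^{-d}\log(1/\epsilon))$ evaluations on $\mathcal P$. By Theorem 2, the number $N_E$ of iterations needed by any instance of Algorithm 1 satisfies
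$$N_E=\Omega\Big(\big(N_R/\log(1/\epsilon)\big)^{(d-1)/d}\Big)\qquad(\epsilon\to0).$$
This is the conclusion of [8], with the logarithmic factor made explicit.

**Each problem is hard.** The displayed form of Theorem 2 in [8] quantifies over all problems of $\mathcal P$, whereas averaging over a random problem shows only that some problem is hard. The covering proof establishes the statement for each problem. Theorem 3 is necessarily a worst-case statement, since a procedure with unrestricted output can always return one fixed $p_f$.

**Comparisons are not the cause.** Theorem 2 holds even if the algorithm knows $f$ in advance. Teytaud conjectured that his bound extends to all offline algorithms under slightly stronger assumptions. For algorithms that return visited points, with cost measured by the number of those points, it does so on the same family $\mathcal P$. Objective-by-objective comparisons and exact fitness values cannot lower the exponent $d-1$ there.

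**Smoothness.** Smoother classes of fronts have smaller entropy, so the method of [8] gives weaker bounds for them. Theorem 2 applies unchanged to the flat front $f=0$. To beat the exponent $d-1$ on smooth members of $\mathcal P$, an algorithm must describe the front by something other than the region dominated by its visited points.

**Conflicting objectives.** The proof uses conflict through (2): the downward slope $2a$ exceeds the Lipschitz constant $a$, so a gain in one objective forces a proportional loss in the others. This is what confines each visited point to a patch of width $O(\epsilon)$. Without conflict, a single point could dominate the whole target.
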